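# Estimating the Absolute Prediction Gap of Logarithmic-Depth Tree Ensembles in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The faithfulness metric PGI is built from the prediction gap, the expected absolute change of a prediction when selected features are perturbed. Consider a tree ensemble with $n$ nodes and depth $D$, under arbitrary independent perturbations. We give a randomized algorithm that estimates the gap within relative error $\varepsilon$ using $n\varepsilon^{-2}(D\log(n/\varepsilon))^{O(D^{4/5})}$ exact arithmetic operations and evaluations of the distribution functions. For depth $O(\log n)$ this is $n^{1+o(1)}\varepsilon^{-2-o(1)}$, regardless of the number of features, the leaf values, and how small the gap is. The best bound that follows from earlier work is at least quadratic in $n$.

The same running time suffices for the entire PGI score of a feature ranking. The result is asymptotic, and we make no claim about practical speed.

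## 1 Introduction

A feature attribution is faithful if the features it highlights are the ones to which the prediction responds. A common test perturbs those features and records the response. For a model $f$, an input $x\in\mathbb R^d$ and a set $S$ of features, the *prediction gap* is

$$\mathrm{PG}(x,S):=\mathbb E_{x'\sim\mathrm{perturb}(x,S)}\,|f(x')-f(x)|. \tag{1}$$

The OpenXAI benchmark (Agarwal et al. 2022) scores a ranking $\pi$ by averaging the gap over its prefixes:

$$\mathrm{PGI}(x,\pi):=\frac1d\sum_{k=1}^d \mathrm{PG}(x,\pi[1..k]). \tag{2}$$

These quantities are usually estimated by Monte Carlo sampling. No number of samples that depends only on the model size guarantees a small *relative* error, since the gap may come from rare perturbations. Sampling leaves in proportion to their absolute contributions, in the manner of Karp, Luby, and Madras (1989), does not fix this. The contributions of different trees can cancel almost entirely.

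Gajewski et al. (2025) asked whether such metrics can be computed accurately on tree ensembles. They identified the absolute value as the obstacle and replaced it with a square. The resulting quantity $\mathrm{PG}^2$ has an exact $O(n^2)$-time algorithm on ensembles with $n$ nodes. It is, however, a different metric. Suppose one feature moves the prediction by $1$ with probability $1/2$, and another moves it by $100$ with probability $1/1000$. Then $\mathrm{PG}$ prefers the first feature and $\mathrm{PG}^2$ prefers the second.

Absolute values have since been handled in work on total variation distance. Feng et al. (2026) and Fu (2026) approximate this distance for mixtures of a constant number of product distributions. Bhattacharyya et al. (2026) allow arbitrarily many components, by repeated Lewis-weight sampling. Their analysis applies to any signed combination of product distributions, and hence to (1), with one component per leaf. It gives relative error $\varepsilon$ in time

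$$\tilde O(qd^2n^2\varepsilon^{-2}+dn^\omega).$$

Here $q$ is the total number of intervals into which the thresholds cut the features, and $\omega$ is the matrix multiplication exponent. To our knowledge, this is the best existing guarantee for (1). The quadratic cost is inherent in that method, which maintains at least as many points as there are leaves, with one coordinate per leaf.

This leaves open whether the original metric can be computed to guaranteed relative accuracy in roughly the time needed to read the model.

### 1.1 Our Contribution

**Almost-linear estimation.** Let $D$ bound the number of distinct features on a root-to-leaf path. For arbitrary independent perturbations, we estimate $\mathrm{PG}(x,S)$ within relative error $\varepsilon$, with probability at least $2/3$, in time

$$n\,\varepsilon^{-2}\,\big(D\log(n/\varepsilon)\big)^{O(D^{4/5})} \tag{3}$$

(Theorem 2). Like Gajewski et al., we assume exact arithmetic and constant-time distribution functions.

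If $D\le\log^c n$ for a constant $c<5/4$, then (3) is $n^{1+o(1)}\varepsilon^{-2-o(1)}$. This covers all ensembles of balanced trees. For fixed $\varepsilon$ it is optimal up to the factor $n^{o(1)}$, because a single leaf can decide whether the gap is zero. For much deeper trees, the algorithm of Bhattacharyya et al. remains the better one.

**Rankings and classifiers.** The whole average (2) also costs (3), with no extra factor $d$ (Theorem 3). Gaps in predicted probability are covered too, at a cost that depends on the confidence of the prediction and the range of the scores. For completeness, we show that computing (1) exactly is #P-hard already at depth one.

*Techniques:* We simulate Monte Carlo on a very large pairwise independent sample, which is never written down. Signed averages over this sample can be computed leaf by leaf with Gaussian elimination. A signed average over a random number of its points reveals the order of magnitude of the absolute average. A branching procedure then removes the remaining error.

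Done directly, this costs $(\log n)^{O(D)}$ per leaf, which is superpolynomial at logarithmic depth. Our main technical step (Lemma 2) makes the exponent sublinear in $D$. We split the features at random into $O(D^{4/5})$ groups and delete every interaction that has too many features in one group. After reweighting, the new function equals the old one in expectation. Its $L_1$ norm grows by only a constant factor in mean square, however strongly the trees cancel.

*Earlier ideas that we use:* Subsampling at geometric rates is a standard streaming technique (Indyk and Woodruff 2005). It has been applied to tensors one mode at a time (Braverman and Ostrovsky 2010; Li, Woodruff, and Yasuda 2021), and Lemma 4 is a variant of those estimators. With one mode per feature, their cost is exponential in $d$. Summing hash values over structured sets goes back to Feigenbaum et al. (2002), and affine hashing of subcubes is used in DNF counting (Meel, Shrotri, and Vardi 2017).

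The principle that coarse counting can be made accurate is due to Sinclair and Jerrum (1989). We implement it by classical particle splitting (see Aldous and Vazirani 1994). Applying Markov's polynomial inequality to noise operators is also a known device (see Eskenazis and Ivanisvili 2020).

## 2 Preliminaries

Logarithms are binary, and $[P]$ is the indicator of a statement $P$. Norms $\|\cdot\|_p$ of functions are taken with respect to the underlying probability measure. Throughout, $n\ge2$, $D\ge1$, $0<\varepsilon\le1/2$, and

$$\lambda:=D\log(n/\varepsilon)\ge 2 .$$

**Tree Models.** An ensemble $f$ is a sum of binary decision trees with $n$ nodes in total. Internal nodes test conditions $x_j<t$, and leaves hold real values. We say that $f$ has *depth at most $D$* if no root-to-leaf path tests more than $D$ distinct features. A ranking is given by an array that stores the position of each feature.

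**Perturbations and running time.** Under $\mathrm{perturb}(x,S)$ we have $x'_j=x_j+\delta_j$ for $j\in S$, and $x'_j=x_j$ otherwise. The $\delta_j$ are independent and otherwise arbitrary. We charge unit time for evaluating $\Pr[\delta_j<t]$, for an arithmetic operation or comparison, and for tossing a coin of given bias. We only need to round numbers below $2^{\lambda^{O(1)}}$, which can be done by binary search.

**Sums of boxes.** Let $X_1,\dots,X_d$ be independent, with each $\Pr[X_j<t]$ available in unit time. A *sum of $n$ boxes of width $D$* is a function

$$h(X)=\sum_{i=1}^n w_i\prod_{j\in Q_i}[X_j\in I_{ij}],\qquad |Q_i|\le D,$$

where the $w_i$ are real and the $I_{ij}$ are intervals $[l,r)$, possibly unbounded. The difference $f(x')-f(x)$ has this form in $X=x'$. There is one box per leaf, and one box with $Q_i=\emptyset$ for the constant $-f(x)$.

**Hoeffding decomposition.** On a finite product probability space, let $E_j$ average over coordinate $j$. Put $\Delta_j=\mathrm{Id}-E_j$ and $\Delta_T=\prod_{j\in T}\Delta_j$. Every function $\psi$ is the sum of the pairwise orthogonal components

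$$\psi^{=A}:=\Delta_A\prod_{j\notin A}E_j\,\psi .$$

The component $\psi^{=A}$ depends only on the coordinates in $A$, and $\Delta_T\psi=\sum_{A\supseteq T}\psi^{=A}$. We say that $\psi$ has *degree at most $D$* if $\psi^{=A}=0$ whenever $|A|>D$.

We use two classical inequalities.

**Fact 1** (O'Donnell 2014, Theorem 9.22). A real polynomial $p$ of degree at most $k$ in independent uniform signs satisfies $\|p\|_2\le e^k\|p\|_1$.

**Fact 2** (V. Markov; see Borwein and Erdélyi 1995). If a real polynomial $p$ has degree at most $D$ and $|p|\le1$ on $[-1,1]$, then $|p^{(k)}|\le D^{2k}/(1\cdot3\cdots(2k-1))$ on $[-1,1]$.

By rescaling, if $|p|\le 1$ on $[0,1]$ and $k\ge1$, then the coefficient of $\tau^k$ in $p(\tau)$ has absolute value at most

$$\frac{4^kD^{2k}}{(2k)!}\le\Big(\frac{eD}{k}\Big)^{2k}. \tag{4}$$

## 3 Estimating PG for Tree Ensemble Models

Fix a sum $h$ of $n$ boxes of width $D$, and a function $\chi:\mathbb R\to[-1,1]$ that can be evaluated in unit time. The goal of this section is to estimate $\mathbb E[h\,\chi(h)]$ with error at most $\varepsilon\|h\|_1$. For $\chi=\mathrm{sign}$, this is a relative approximation of $\mathbb E|h|$.

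We will modify only the first factor of $h\,\chi(h)$, and only by linear operations. The second factor is always evaluated on the original function. The modified function therefore need not be close to $h$. It only needs the right expectation and a bounded norm.

We discard the coordinates that occur in no box, so that $d\le nD$.

### 3.1 Replacing Features by Uniform Bits

The endpoints of the intervals $I_{ij}$ cut coordinate $j$ into at most $2n+1$ *cells*. Discard the cells of probability zero, and let $C_j$ be the cell that contains $X_j$. Then $h$ is a function of $C=(C_1,\dots,C_d)$, and each $I_{ij}$ is a range of consecutive cells.

We cannot simply round the cell probabilities, because an extremely rare cell may carry the whole gap. Instead, we couple each $C_j$ with a short uniform bit string from which even rare cells can be recovered.

Fix a coordinate with cell distribution $\mu$. Put $\eta=\varepsilon/(8d)$ and $r=\lceil\log(2n+1)\rceil$. Let $\gamma$ be the largest power of $1/2$ with $\gamma\le\eta/(r2^r)$.

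Build a balanced binary tree of height at most $r$ over the ordered cells, and identify each node with its set of cells. At every internal node, call a child of larger mass *heavy* and the other child *light*. A *head* is the root or a light node.

Following heavy children from a head $a$ leads to a cell $c(a)$. This is a bijection between heads and cells. Let $\Lambda(a)$ be the set of at most $r$ light children that hang off this path. Then $a$ is the disjoint union of $\{c(a)\}$ and the members of $\Lambda(a)$, and

$$\mu(c(a))\ge2^{-r}\mu(a).$$

We assign an interval $J_a$ to every head, starting with $[0,1)$ at the root. The heads $b\in\Lambda(a)$ receive consecutive subintervals of $J_a$, beginning at its left end. The ratio $|J_b|/|J_a|$ is $\mu(b)/\mu(a)$, rounded up to a multiple of $\gamma$. These subintervals fit, and the remainder $R_a\subseteq J_a$ satisfies

$$\frac{|R_a|}{|J_a|}\ \ge\ \frac{\mu(c(a))}{\mu(a)}-r\gamma\ \ge\ (1-\eta)\frac{\mu(c(a))}{\mu(a)}. \tag{5}$$

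The sets $R_a$ partition $[0,1)$. Define $\mathrm{dec}(u)=c(a)$ for $u\in R_a$, and put

$$\theta_a:=\frac{\mu(a)}{|J_a|}\mathbf 1_{J_a},\qquad \varphi_{c(a)}:=\theta_a-\sum_{b\in\Lambda(a)}\theta_b .$$

Since we rounded up, $\mu(b)/|J_b|\le\mu(a)/|J_a|$ for $b\in\Lambda(a)$. Hence every $\varphi_c$ is nonnegative, and its integral is $\mu(c)$. Telescoping gives $\sum_{c\in a}\varphi_c=\theta_a$ for every head $a$. In particular, $\sum_c\varphi_c=1$.

The rule $\Pr[C_j=c\mid U_j=u]=\varphi_c(u)$ therefore couples $C_j$ with a uniform $U_j\in[0,1)$. On $R_a$ we have $\varphi_{c(a)}=\mu(a)/|J_a|$, so (5) gives

$$\Pr[\mathrm{dec}(U_j)\ne c\mid C_j=c]\le\eta\qquad\text{for every cell }c. \tag{6}$$

All endpoints are multiples of $\gamma^r$. Thus only the first $L:=r\log(1/\gamma)=\lambda^{O(1)}$ bits of $U_j$ matter, and we treat $U_j$ as uniform on $\mathbb F_2^L$. Each $J_a$ is a disjoint union of at most $2L$ dyadic intervals. These are subcubes of $\mathbb F_2^L$.

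A range of cells is a disjoint union of at most $2r$ nodes. Each node is obtained from a head $a$ by removing some members of $\Lambda(a)$. It follows that

$$\varphi_{ij}(u):=\Pr[C_j\subseteq I_{ij}\mid U_j=u]$$

is an explicit linear combination of $O(r^2L)$ subcube indicators.

Now use these couplings independently for all coordinates, and define

$$\bar h(u):=\mathbb E[h(C)\mid U=u]=\sum_i w_i\prod_{j\in Q_i}\varphi_{ij}(u_j),\qquad s(u):=\chi\big(h(\mathrm{dec}(u))\big).$$

Jensen's inequality gives $\|\bar h\|_1\le\|h\|_1$. Also, $\mathbb E[\bar h s]=\mathbb E[h(C)s(U)]$. By (6), conditionally on any value of $C$, decoding fails with probability at most $d\eta$. So $\mathbb E[\bar hs]$ differs from $\mathbb E[h\chi(h)]$ by at most $2d\eta\|h\|_1$. There are $O(nD)$ cells in total, and we have proved the following.

**Lemma 1.** *In time $n\lambda^{O(1)}$ one can construct $\bar h$, with each $\varphi_{ij}$ written as a combination of $\lambda^{O(1)}$ subcube indicators. The function $s$ takes values in $[-1,1]$ and can be evaluated in time $n\lambda^{O(1)}$. Moreover,*

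$$\|\bar h\|_1\le\|h\|_1,\qquad \big|\mathbb E[\bar hs]-\mathbb E[h\chi(h)]\big|\le\tfrac{\varepsilon}{4}\|h\|_1 .$$

### 3.2 Splitting the Features into Groups

Put $g:=\lceil 11D^{4/5}\rceil$, and color the coordinates independently and uniformly with $g$ colors. Call a set of coordinates *balanced* if no color occurs on it more than $g$ times. Let $\beta_k$ be the probability that a fixed $k$-element set is balanced. Since $D\le g^2$, we have $\beta_k>0$ for $k\le D$.

For a function $\psi$ of degree at most $D$, define the random functions

$$\Pi\psi:=\sum_{A\text{ balanced}}\psi^{=A},\qquad \tilde\psi:=\sum_{A\text{ balanced},\ |A|\le D}\frac{\psi^{=A}}{\beta_{|A|}} .$$

Clearly $\mathbb E\tilde\psi=\psi$. The difficulty is that deleting components can increase an $L_1$ norm enormously. For a function $\Psi$ that depends on the coloring, write $N(\Psi):=(\mathbb E\|\Psi\|_1^2)^{1/2}$. This is a norm. We will show that

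$$N(\Pi\psi-\psi)\le\tfrac12\|\psi\|_1 . \tag{7}$$

**Expanding in differences.** Let

$$\kappa(T):=\sum_{A\subseteq T}(-1)^{|T\setminus A|}[A\text{ balanced}].$$

Möbius inversion gives $[A\text{ balanced}]=\sum_{T\subseteq A}\kappa(T)$, so $\Pi\psi=\sum_T\kappa(T)\Delta_T\psi$. We have $\kappa(\emptyset)=1$ and $|\kappa(T)|\le2^{|T|}$.

Suppose that some color occurs on $T$ at least once and at most $g$ times. Adding or removing an element of that color never changes whether a subset of $T$ is balanced. Hence $\kappa(T)=0$. Consequently,

$$\Pi\psi-\psi=\sum_{g<k\le D}\Psi_k,\qquad \Psi_k:=\sum_{|T|=k}\kappa(T)\,\Delta_T\psi .$$

Fix $k$ with $g<k\le D$. Until the end of the proof of (7), $T$ ranges over $k$-element sets.

If $\kappa(T)\ne0$, then $T$ uses at most $l=\lfloor k/g\rfloor$ colors. This event has probability at most $g^l(l/g)^k\le2^k(k/g^2)^k$, where we used $g\le 2^g$. Therefore

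$$\mathbb E\,\kappa(T)^2\le(8k/g^2)^k. \tag{8}$$

**Comparing with a random subset.** The variable $\kappa(T)$ is a symmetric function of the $k$ independent colors on $T$, and it is the same function for all $T$. Its Hoeffding decomposition with respect to the colors thus has the form

$$\kappa(T)=\sum_{V\subseteq T}\kappa_V,$$

where $\kappa_V$ does not depend on the choice of $T\supseteq V$. The $\kappa_V$ are pairwise orthogonal, and each satisfies the bound (8).

Take any real numbers $y_T$, and put $y^*_V=\sum_{T\supseteq V}y_T$. Then

$$\mathbb E\Big(\sum_T\kappa(T)y_T\Big)^2=\sum_V(y_V^*)^2\,\mathbb E\kappa_V^2\le(8k/g^2)^k\sum_V(y^*_V)^2 .$$

Let $R$ be a uniformly random subset of the coordinates. Let $\xi_j=1$ for $j\in R$ and $\xi_j=-1$ otherwise. We have

$$2^k\sum_{T\subseteq R}y_T=\sum_Ty_T\prod_{j\in T}(1+\xi_j)=\sum_Vy_V^*\prod_{j\in V}\xi_j .$$

The right-hand side has degree at most $k$, and its squared $L_2$ norm is $\sum_V(y_V^*)^2$. Fact 1 now yields

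$$\Big(\mathbb E\Big(\sum_T\kappa(T)y_T\Big)^2\Big)^{1/2}\le\Big(\frac{2e\sqrt{8k}}{g}\Big)^k\,\mathbb E_R\Big|\sum_{T\subseteq R}y_T\Big| .$$

Substitute $y_T=\Delta_T\psi(u)$ and average over $u$. By Minkowski's inequality, the average of the left-hand side is at least $N(\Psi_k)$. Hence

$$N(\Psi_k)\le\Big(\frac{2e\sqrt{8k}}{g}\Big)^k\,\mathbb E_R\Big\|\sum_{T\subseteq R}\Delta_T\psi\Big\|_1 . \tag{9}$$

**Bounding the differences.** Fix $R$, and let $\zeta$ be the sign of the function $\sum_{T\subseteq R}\Delta_T\psi$. Consider

$$p(\tau):=\mathbb E\Big[\zeta\cdot\prod_{j\in R}(\mathrm{Id}-\tau\Delta_j)\,\psi\Big].$$

This polynomial has degree at most $D$, because differences of order greater than $D$ annihilate $\psi$. For $\tau\in[0,1]$, each operator $\mathrm{Id}-\tau\Delta_j=(1-\tau)\mathrm{Id}+\tau E_j$ is a contraction in $L_1$. So $|p|\le\|\psi\|_1$ on $[0,1]$.

Up to sign, the coefficient of $\tau^k$ in $p$ is the $L_1$ norm that appears in (9). Combining (4) with (9), and using $k>g$, we get

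$$N(\Psi_k)\le\Big(\frac{2\sqrt8\,e^3D^2}{g\,k^{3/2}}\Big)^k\|\psi\|_1\le\Big(\frac{114\,D^2}{g^{5/2}}\Big)^k\|\psi\|_1\le3^{-k}\|\psi\|_1 .$$

The last step uses $11^{5/2}>400$. Summing over $k$ proves (7).

**Removing the bias.** The operator $B:=\mathbb E\,\Pi$ multiplies $\psi^{=A}$ by $\beta_{|A|}$. By (7), every $\psi$ of degree at most $D$ satisfies

$$\|B\psi\|_1\ge\tfrac12\|\psi\|_1\qquad\text{and}\qquad N(\Pi\psi)\le\tfrac32\|\psi\|_1 .$$

The first inequality says that $B^{-1}$ has norm at most $2$ on these functions. Since $\tilde\psi=\Pi B^{-1}\psi$, we obtain our main lemma.

**Lemma 2.** *For every function $\psi$ of degree at most $D$ on a finite product probability space,*

$$\mathbb E\tilde\psi=\psi\qquad\text{and}\qquad\mathbb E\|\tilde\psi\|_1^2\le9\|\psi\|_1^2 .$$

### 3.3 An Implicit Sample

Apply Lemma 2 to $\bar h$, treating each $u_j\in\mathbb F_2^L$ as one coordinate. Call the result $\tilde h$. Let $G_1,\dots,G_g$ be the color classes, and let $p_{ij}=\mathbb E\varphi_{ij}$.

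The component of $\prod_{j\in Q_i}\varphi_{ij}$ on a set $A\subseteq Q_i$ is $\prod_{j\in A}(\varphi_{ij}-p_{ij})\prod_{j\in Q_i\setminus A}p_{ij}$. Its other components vanish. Collecting the sets $A$ by the numbers $k_a=|A\cap G_a|$ gives

$$\tilde h=\sum_{i=1}^n\ \sum_{\substack{0\le k_1,\dots,k_g\le g\\k_1+\dots+k_g\le D}}\frac{w_i}{\beta_{k_1+\dots+k_g}}\prod_{a=1}^gP_{i,a,k_a}, \tag{10}$$

where

$$P_{i,a,k}:=\sum_{\substack{A\subseteq Q_i\cap G_a\\|A|=k}}\ \prod_{j\in A}(\varphi_{ij}-p_{ij})\prod_{j\in(Q_i\cap G_a)\setminus A}p_{ij}.$$

The function $P_{i,a,k}$ depends only on the coordinates in $G_a$. It has at most $D^g$ summands, each with at most $g$ nonconstant factors. So it expands into $\lambda^{O(g)}$ subcube indicators, each of which fixes at most $DL$ bits.

The number $\beta_k$ is $k!\,g^{-k}$ times the coefficient of $\tau^k$ in $(\sum_{l\le g}\tau^l/l!)^g$, and is easy to compute. Hence (10) can be fully expanded in time $n\lambda^{O(g)}$.

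Next we generate all the coordinates of a group from one short seed. Put $m:=3DL+\lceil\log g\rceil$. For every $j$, independently choose a uniformly random affine map $\alpha_j:\mathbb F_2^m\to\mathbb F_2^L$. The values of such a map at distinct points are uniform and pairwise independent. For $z=(z_1,\dots,z_g)\in(\mathbb F_2^m)^g$, define

$$u(z)_j:=\alpha_j(z_a)\quad(j\in G_a),\qquad F(z):=\tilde h(u(z)).$$

Condition on the coloring. Each $u(z)$ is uniform, so the average of $F(z)s(u(z))$ over $z$ has expectation $\mathbb E_u[\tilde hs]$.

If $z_a\ne z'_a$ for all $a$, then $u(z)$ and $u(z')$ are independent. The other pairs $(z,z')$ form a fraction of at most $g2^{-m}$, and we bound their contribution by Cauchy–Schwarz:

$$\mathbb E\|F\|_1^2\le\|\tilde h\|_1^2+g2^{-m}\|\tilde h\|_2^2\le2\|\tilde h\|_1^2 .$$

The last step uses Fact 1 and $e^2<8$, since $\tilde h$ has degree at most $DL$ in the individual bits.

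Call a function on $(\mathbb F_2^m)^g$ an *affine sum* if it is given as $\sum_i\prod_{a=1}^gF_{ia}(z_a)$. Here each $F_{ia}$ is a linear combination of indicators of systems of at most $m$ affine equations over $\mathbb F_2$. The *size* of an affine sum is its total number of indicators. The preimage of a subcube under the maps $\alpha_j$ is described by such a system. Together with Lemma 2, this gives the following.

**Lemma 3.** *The function $F$ is an affine sum of size $n\lambda^{O(g)}$ and can be built in that time. Over the random coloring and the random maps,*

$$\mathbb E\,\mathbb E_z[F(z)s(u(z))]=\mathbb E[\bar hs],\qquad\mathbb E\|F\|_1^2\le18\|\bar h\|_1^2 .$$

### 3.4 A Coarse Estimate from Signed Averages

Consider vectors $(v_z)_{z\in\mathbb F_2^m}$ in any normed space, with average norm $1$. Choose $k$ uniformly from $\{0,\dots,m\}$, and then a uniformly random affine map $\alpha:\mathbb F_2^k\to\mathbb F_2^m$. We call

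$$\bar v:=2^{-k}\sum_{y\in\mathbb F_2^k}v_{\alpha(y)}$$

a *random average*. We claim that

$$\mathbb E\|\bar v\|\le1,\qquad\Pr\big[\|\bar v\|\ge\tfrac12\big]\ge\frac1{12(m+1)}. \tag{11}$$

The first bound is the triangle inequality. For the second, put

$$p_0=\Pr_z[\|v_z\|\ge1/2],\qquad p_k=\Pr_z[\|v_z\|\ge3\cdot2^k]\quad(k\ge1).$$

Given $k=0$, the event in (11) has probability $p_0$. Given $k\ge1$, consider for each $y$ the event

$$\|v_{\alpha(y)}\|\ge3\cdot2^k\quad\text{and}\quad\sum_{y'\ne y}\|v_{\alpha(y')}\|\le2\cdot2^k .$$

Conditionally on $\alpha(y)$, the sum has expectation $2^k-1$. So this event has probability at least $p_k/2$. The events for different $y$ are disjoint, and each implies $\|\bar v\|\ge1$. Thus the success probability given $k$ is at least $2^{k-1}p_k$.

Finally, $\|v_z\|\le2^m$ for all $z$, so

$$1=\int_0^\infty\Pr_z[\|v_z\|\ge t]\,dt\le\frac12+6p_0+\sum_{k=1}^m3\cdot2^kp_k .$$

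It follows that $p_0+\sum_{k=1}^m2^{k-1}p_k\ge1/12$, which proves (11).

Now let $F$ be an affine sum of size $M$. Take independent random averages over $z_1,\dots,z_g$ in turn, and let $Y$ be the absolute value of the resulting number. At each step we apply (11), after scaling, in the space $L_1$ of functions of the remaining seeds. This gives

$$\mathbb EY\le\|F\|_1,\qquad\Pr\big[Y\ge2^{-g}\|F\|_1\big]\ge\rho:=(12(m+1))^{-g}.$$

The averages factor over each product $\prod_aF_{ia}$. The average of one indicator is the fraction of $y\in\mathbb F_2^k$ that solve a linear system. Gaussian elimination finds this fraction, so $Y$ is computed in time $O(Mm^3)$.

Consider the maximum of $3/\rho$ independent copies of $Y$. It is below $2^{-g}\|F\|_1$ with probability at most $e^{-3}$. It exceeds $(30/\rho)\|F\|_1$ with probability at most $1/10$. We multiply this maximum by $2^g$ and take the median of independent repetitions.

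**Lemma 4.** *Let $K:=30\,(24(m+1))^g$ and $0<\nu\le1/2$. Given an affine sum $F$ of size $M$, one can compute in time $O(Mm^3K\log(1/\nu))$ a number that lies in $[\,\|F\|_1,\ K\|F\|_1]$ with probability at least $1-\nu$.*

### 3.5 From Coarse to Unbiased Estimates

View $z$ as a string of $H:=gm$ bits. For a prefix $v$, put

$$Z_v:=2^{-H}\sum_{z\text{ extends }v}|F(z)| .$$

Substituting the bits of $v$ into $F$ gives an affine sum of the same size, with norm $2^{|v|}Z_v$. So Lemma 4 can estimate any $Z_v$. For now, assume that fixed numbers $\hat Z_v\in[Z_v,KZ_v]$ are available on request.

If $\hat Z_\emptyset=0$, return $0$. Otherwise, place $N_\emptyset:=HK$ particles at the empty prefix. For each prefix $v$ with $|v|<H$ and $N_v>0$, and each one-bit extension $v'$, request $\hat Z_{v'}$. Obtain $N_{v'}$ by rounding $N_v\hat Z_{v'}/\hat Z_v$ to one of its neighboring integers, independently and without bias. Prefixes that are not reached have no particles. Return

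$$Y:=\frac{\hat Z_\emptyset}{N_\emptyset}\sum_{z:\,N_z>0}N_z\,\frac{2^{-H}F(z)\,s(u(z))}{\hat Z_z}.$$

By induction, $\mathbb EN_v=N_\emptyset\hat Z_v/\hat Z_\emptyset$. Therefore $\mathbb EY=\mathbb E_z[F(z)s(u(z))]$. It also follows that each level holds at most $N_\emptyset K=HK^2$ particles in expectation.

To bound the second moment, put

$$W_t:=\sum_{|v|=t,\ N_v>0}N_vZ_v/\hat Z_v .$$

Each $Z_v$ is the sum of the values at its two extensions, so $(W_t)$ is a martingale. Rounding a number $y\ge0$ has variance at most $y$. The conditional variance of $W_{t+1}$ is thus at most

$$\sum_{v}\sum_{v'}\frac{N_v\hat Z_{v'}}{\hat Z_v}\Big(\frac{Z_{v'}}{\hat Z_{v'}}\Big)^2\le\sum_v\sum_{v'}\frac{N_vZ_{v'}}{\hat Z_v}=W_t .$$

Here $v$ ranges over the occupied prefixes of length $t$, and $v'$ over their extensions with $\hat Z_{v'}>0$.

Since $W_0\ge N_\emptyset/K=H$, we get $\mathbb EW_H^2\le W_0^2+HW_0\le2W_0^2$. Finally, $|Y|\le(\hat Z_\emptyset/N_\emptyset)W_H$ and $(\hat Z_\emptyset/N_\emptyset)W_0=\|F\|_1$. We have shown the following.

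**Lemma 5.** *Given numbers $\hat Z_v\in[Z_v,KZ_v]$, the procedure returns $Y$ with*

$$\mathbb EY=\mathbb E_z[F(z)s(u(z))],\qquad\mathbb EY^2\le2\|F\|_1^2 .$$

*In expectation, it makes $O(H^2K^2)$ requests and evaluations of $F$ and $s$.*

### 3.6 The Algorithm

> **Algorithm 1.** Estimating $\mathbb E[h\chi(h)]$.
>
> 1. Construct $\bar h$ and the decoding maps (Section 3.1).
> 2. Repeat $\lceil640/\varepsilon^2\rceil$ times, independently:
>    - Color the coordinates and expand $\tilde h$ by (10).
>    - Draw the maps $\alpha_j$ and build $F$.
>    - Compute $Y$ as in Section 3.5, answering each request by a fresh run of Lemma 4.
> 3. Return the mean of the values $Y$.

We first analyze an ideal execution. In it, Lemma 4 is run in advance for every prefix in every repetition, and each wrong answer is replaced by the true value $Z_v$. Only the answers that are requested count toward the running time.

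Conditionally on $F$ and on these answers, Lemma 5 applies. Together with Lemmas 1 and 3, it gives

$$\mathbb EY=\mathbb E[\bar hs],\qquad\mathbb EY^2\le36\|h\|_1^2 .$$

By Chebyshev's inequality, the returned mean is within $\frac34\varepsilon\|h\|_1$ of $\mathbb E[\bar hs]$ with probability at least $9/10$. By Lemma 1, it is then within $\varepsilon\|h\|_1$ of the target.

Both $m$ and $H$ are $\lambda^{O(1)}$, and $K=\lambda^{O(g)}$. So the ideal execution makes $\varepsilon^{-2}\lambda^{O(g)}$ requests in expectation.

Given $F$, whether a prefix is requested is independent of the randomness used to answer that prefix. Choose the failure probability $\nu=\varepsilon^2\lambda^{-O(g)}$ in Lemma 4 small enough. Then, with probability at least $9/10$, no requested answer needed replacing. In that case the actual execution coincides with the ideal one.

Each request or evaluation takes time $n\lambda^{O(g)}$. The ideal execution therefore takes expected time $n\varepsilon^{-2}\lambda^{O(g)}$. We stop the algorithm at ten times this bound, which adds at most $1/10$ to the failure probability. The total failure probability is at most $3/10$.

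**Theorem 1.** *Let $h$ be a sum of $n$ boxes of width $D$ in independent variables, and let $\chi:\mathbb R\to[-1,1]$ be computable in unit time. In time $n\varepsilon^{-2}(D\log(n/\varepsilon))^{O(D^{4/5})}$ one can compute a number that, with probability at least $2/3$, is within $\varepsilon\,\mathbb E|h|$ of $\mathbb E[h\chi(h)]$.*

Now take $h=f(x')-f(x)$ and $\chi=\mathrm{sign}$. If $D\le\log^cn$ with $c<5/4$, then $D^{4/5}\log\lambda=o(\log(n/\varepsilon))$. This gives our main result.

**Theorem 2.** *Let $f$ be a tree ensemble with $n$ nodes and depth at most $D$, and let the perturbations be independent. For any $x$ and $S$, one can estimate $\mathrm{PG}(x,S)$ within relative error $\varepsilon$, with probability at least $2/3$, in time*

$$n\,\varepsilon^{-2}\,\big(D\log(n/\varepsilon)\big)^{O(D^{4/5})}.$$

*If $D\le\log^cn$ for a constant $c<5/4$, the time is $n^{1+o(1)}\varepsilon^{-2-o(1)}$.*

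As usual, the median of $O(\log(1/\nu))$ runs fails with probability at most $\nu$.

## 4 Feature Rankings and Classifiers

### 4.1 The Entire PGI Score

Applying Theorem 2 to every prefix in (2) would cost an extra factor $d$, which can be as large as $n$. We avoid it by making the prefix length one more coordinate.

Let $X_0$ be uniform on $\{1,\dots,d\}$ and independent of the noise. Let $X_j=x_j+\delta_j$ for every feature $j$. Put $x'_j=X_j$ if the position of $j$ in $\pi$ is at most $X_0$, and $x'_j=x_j$ otherwise. Then

$$\mathrm{PGI}(x,\pi)=\mathbb E|f(x')-f(x)|.$$

Fix a leaf. The positions of the features on its path cut the range of $X_0$ into at most $D+1$ intervals. On each interval, the set of perturbed features on the path is constant. The event that $X_0$ lies in this interval and $x'$ reaches the leaf is therefore empty or a box of width at most $D+1$.

Hence $f(x')-f(x)$ is a sum of at most $(D+1)n+1$ boxes of width $D+1$ in the independent variables $X_0,\dots,X_d$. Theorem 1 applies.

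**Theorem 3.** *Under the assumptions of Theorem 2, $\mathrm{PGI}(x,\pi)$ can be estimated for any ranking $\pi$ with the same relative error, success probability and time bound.*

### 4.2 Gaps in Predicted Probability

A boosted binary classifier outputs $\ell(f(x))$, where $\ell(t)=1/(1+e^{-t})$. Assume that $\ell$ can be evaluated in unit time. Put $p=\ell(f(x))$ and

$$\Gamma(t)=|\ell(f(x)+t)-p|.$$

Since $\Gamma(t)\le|t|$, Theorem 1 applies with $\chi(t)=\Gamma(t)/t$ and $\chi(0)=0$. It estimates the probability gap $\mathbb E\,\Gamma(f(x')-f(x))$ with error at most $\varepsilon\,\mathrm{PG}(x,S)$.

The function $\ln\ell'$ is $1$-Lipschitz, and $\ell'(f(x))=p(1-p)$. Integrating gives

$$\Gamma(t)\ge p(1-p)(1-e^{-|t|})\ge p(1-p)\frac{|t|}{1+|t|}.$$

This turns the error bound into a relative one.

**Corollary 4.** *In the setting of Theorem 2, suppose that a bound $M$ with $|f(x')-f(x)|\le M$ almost surely is given. Then $\mathbb E|\ell(f(x'))-\ell(f(x))|$ can be estimated within relative error $\varepsilon$, with probability at least $2/3$. The running time is (3) with $\varepsilon$ replaced by $\varepsilon p(1-p)/(1+M)$.*

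## 5 Exact vs Approximate Computation

Two standard reductions mark the limits of Theorem 2. (Feng et al. (2026) prove a related #P-hardness result for mixtures of subcubes.) Take $x=0$ and perturb all features with centered Gaussian noise. The bits $b_j=[x'_j<0]$ are independent and fair, and they all vanish at $x$.

First, let $w_1,\dots,w_k,t$ be integers, and put $W=\sum_{j=1}^kw_jb_j$. The function $W-tb_0$ is an ensemble of depth one, with gap

$$\mathrm{PG}_t=\tfrac12\mathbb E|W|+\tfrac12\mathbb E|W-t|.$$

For every integer $y$ we have $|y-1|-2|y|+|y+1|=2[y=0]$. Therefore

$$\mathrm{PG}_{t-1}-2\,\mathrm{PG}_t+\mathrm{PG}_{t+1}=\Pr[W=t].$$

So three exact gaps count the solutions of a Subset Sum instance.

Second, given a 3-CNF formula on $b_1,\dots,b_k$, consider

$$f=b_0-\sum_{\text{clauses }c}b_0\,[c\text{ is violated}].$$

This ensemble has depth four and vanishes at $x$. It is positive with nonzero probability exactly when the formula is satisfiable.

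**Proposition 5.** *Under Gaussian perturbations, computing $\mathrm{PG}(x,S)$ exactly is #P-hard at depth one. Approximating the one-sided gap $\mathbb E\max(f(x')-f(x),0)$ within any factor is NP-hard at depth four.*

## 6 Conclusion

For tree ensembles of logarithmic depth under independent perturbations, the original PGI metric can be estimated to any fixed relative accuracy in almost-linear time. The absolute value makes exact computation hard, but for approximation it costs only a subpolynomial factor beyond reading the model.

The constants in our analysis are large, and we have neither implemented the algorithm nor studied it in floating-point arithmetic. The main remaining question is whether the dependence on depth can be made polynomial while the dependence on $n$ stays almost linear.
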